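# ON THE GENERIC NECESSITY OF RANGE INVARIANCE FOR UNIFORM ERROR BOUNDS IN NONLINEAR ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin proved an oracle inequality and order optimal rates for the iteratively regularized Gauss-Newton method under a range invariance condition. This condition passes from an operator $F$ to $LF$ for every linear observation operator $L$. We prove a converse. Let $F$ be a $C^1$ map between Hilbert spaces, with separable data space, such that $F'(\hat x)$ has infinite rank. If Jin's estimates hold for $LF$, uniformly near $\hat x$, for a nonmeagre set of compact $L$, then $F$ satisfies his condition near $\hat x$.

For arbitrary reconstruction methods the exact condition turns out to be
$$F(z)-F(x)=F'(x)\big(\mu(z-x)+h\big),\qquad \tfrac12\le\mu\le2,\quad \|h\|\le K\|z-x\|^2 .$$
If it fails, then for any prescribed modulus, however slow, and generic $L$, no method has a locally uniform error bound with that modulus under approximate source conditions. If it holds, then for every suitably scaled compact $L$ the Gauss-Newton method with a balancing rule has, locally, the rate $O(\delta^{2\nu/(1+2\nu)})$ for source exponents $0<\nu<1$, and loses at most a factor $|\log\delta|^{1/3}$ for $\nu=1$. The new condition is equivalent to Jin's when $F'$ is Lipschitz continuous. In general it is strictly weaker, but it implies Jin's condition up to one logarithm.

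## 1. Introduction

Consider a nonlinear equation $G(x)=y$ in real Hilbert spaces, with solution $x^\dagger$ and data $y^\delta$ satisfying $\|y^\delta-y\|\le\delta$. Starting from a guess $x_0^\delta=x_0$, the iteratively regularized Gauss-Newton method of Bakushinskii [1] computes

$$x_{k+1}^\delta=x_k^\delta-(\alpha_kI+S_k^*S_k)^{-1}\big(S_k^*(G(x_k^\delta)-y^\delta)+\alpha_k(x_k^\delta-x_0)\big),\tag{1}$$

where $S_k=G'(x_k^\delta)$ and, for some $r>1$,

$$\alpha_k>0,\qquad 1\le\alpha_k/\alpha_{k+1}\le r,\qquad\alpha_k\to0.\tag{2}$$

We write $x_k$ for the iterates with exact data.

Following the work of Blaschke, Neubauer and Scherzer [3], Jin [10] analysed (1) under the range invariance condition of Scherzer, Engl and Kunisch [16]. It asks that for $x,z$ in a ball and each $v$ there be an $h$ with

$$(G'(z)-G'(x))v=G'(x)h,\qquad\|h\|\le K_0\|z-x\|\|v\|.\tag{3}$$

His result is as follows. Suppose that (3) and $\|G'\|\le\sqrt{\alpha_0/3}$ hold on a ball about $x^\dagger$ of radius greater than $3\|x_0-x^\dagger\|$, and that $12rK_0\|x_0-x^\dagger\|\le1$. Then

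$$\|x_k-x^\dagger\|\le C\beta_k,\qquad\beta_k:=\|\alpha_k(\alpha_kI+G'(x^\dagger)^*G'(x^\dagger))^{-1}(x_0-x^\dagger)\|,\tag{4}$$

and the index $k_\delta$ given by his a posteriori rule, with a threshold $c\ge25/4$, satisfies

$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\inf_{k\ge0}\Big\{\|x_k-x^\dagger\|+\frac{\delta}{\sqrt{\alpha_k}}\Big\}.\tag{5}$$

See [10, Lemma 4.3 and Theorem 2.1]. The constants in the proofs depend only on $r$ and $c$. For $0<\nu\le1$ he deduced the order optimal bound

$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\|\omega\|^{\frac1{1+2\nu}}\delta^{\frac{2\nu}{1+2\nu}}\quad\text{if}\quad x_0-x^\dagger=(G'(x^\dagger)^*G'(x^\dagger))^\nu\omega.\tag{6}$$

In [10, Section 3] it is suggested that these results extend beyond (3). Later work supplied other sufficient conditions. A Lipschitz continuous derivative suffices when $x_0-x^\dagger=G'(x^\dagger)^*v$ with a *small* $v$ [11, 12], and relaxed forms of range invariance give rates for variational and frozen Newton methods [13]. The classical converse results, such as [14] and [10, Proposition 4.1], concern the smoothness of the solution. We know of no earlier theorem showing that a nonlinearity condition of the type (3) is necessary.

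Necessity cannot be expected for each single operator, since the tangential cone condition of [9] is another route to error bounds. However, (3) has a special feature. Write $G=LF$, where $F$ is the model and the linear operator $L$ describes the measuring device, or the norm in which the data are compared. If $F$ satisfies (3), then so does every $LF$, with the same $K_0$. This is affine invariance in the sense of [5]. We therefore ask which models $F$ admit estimates like (4)–(6) for more than an exceptional set of $L$.

We answer this question for $C^1$ maps whose derivative has infinite rank, and for estimates that are locally uniform in $x_0$ and $x^\dagger$, as (4) and (5) are. "Exceptional" will mean meagre among the compact operators.

- The pair (4), (5) holds for a nonmeagre set of $L$ if and only if $F$ satisfies (3) locally.
- For arbitrary methods there is a similar alternative, governed by a slightly weaker, projective form of (3). Under this form the rates for $\nu<1$ survive for every $L$. Without it, every prescribed modulus of convergence fails for generic $L$.
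- When $F'$ is Lipschitz continuous, the two conditions coincide.

The lower bound uses the link between stable nearest points and exterior balls, which is familiar from sets of positive reach [8, 15]. Curvature has also long been used to obtain sufficient conditions for nonlinear least squares problems [4]. Here Baire's theorem makes the radius of the exterior balls uniform over an open set of $L$, and we recover the structure of $F$ from this information on the level sets of $LF$.

Section 2 states the results and Section 3 gives examples. Section 4 develops the geometry of the projective condition, and Section 5 contains the proofs of the theorems.

## 2. The conditions and main results

Let $X,Y,Z$ be real Hilbert spaces, with $Y$ separable and $Z$ infinite dimensional. Fix $\hat x\in X$ and a sequence satisfying (2). Let $B_\rho$ be the closed ball of radius $\rho$ about $\hat x$. The words "near $\hat x$" mean "in $B_\rho$ for some sufficiently small $\rho>0$". We put $\Lambda(t)=\log(1/t)$, with $t\Lambda(t)=0$ at $t=0$. The following assumption is in force throughout.

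**Assumption 2.1.** The map $F$, with values in $Y$, is continuously Fréchet differentiable on a neighbourhood of $B_{\rho_0}$. The operator $T:=F'(\hat x)$ has infinite rank, and $\|F'(x)\|\le\sqrt{\alpha_0/3}$ on $B_{\rho_0}$.

The last requirement is only a scaling. Let $\mathcal L$ be the set of compact operators $L:Y\to Z$ with $\|L\|<1$, with the norm topology. It is a Baire space, and a statement holds for *generic* $L$ if it holds outside a meagre set. We always write $G=LF$ and $y=G(x^\dagger)$. Iterates are said to exist as long as they stay in $B_{\rho_0}$.

A generic $L$ is injective, so it discards no information about $F(x)$. Indeed, let $\{f_j\}$ be an orthonormal basis of $Y$. The set of $L$ that annihilate some $w$ with $\|w\|\le1$ and $(w,f_j)\ge1/n$ is closed by weak compactness. It has no interior, because injective operators are dense.

**Condition (R).** $F$ satisfies (3) for all $x,z$ near $\hat x$.

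**Condition (P).** There is a $K$ such that for all $x,z$ near $\hat x$ there exist $\mu\in[\frac12,2]$ and $h\in X$ with

$$F(z)-F(x)=F'(x)\big(\mu(z-x)+h\big),\qquad\|h\|\le K\|z-x\|^2.\tag{7}$$

We call (P) *projective range invariance*. It restricts the bending of the image of a line, while the factor $\mu$ leaves some freedom in the speed along it.

We shall often use the following form of the Hahn-Banach theorem (cf. [6]). For a bounded linear operator $A$,

$$f=Ah\ \text{ for some }\|h\|\le M\iff|(w,f)|\le M\|A^*w\|\ \text{ for all }w.\tag{8}$$

Thus (R) says that $\|(F'(z)-F'(x))^*w\|\le K_0\|z-x\|\|F'(x)^*w\|$ for all $w$.

**Proposition 2.1.** *(R) implies (P). Conversely, (P) implies that, for $x,z$ near $\hat x$ and all $w\in Y$,*

$$\|(F'(z)-F'(x))^*w\|\le C\|z-x\|\Lambda(\|z-x\|)\,\|F'(x)^*w\|.\tag{9}$$

*If $F'$ is Lipschitz continuous near $\hat x$, then (P) implies (R).*

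For the lower bound we ask very little of a method. A *modulus* is a continuous nondecreasing function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$.

**Definition 2.1.** An operator $L\in\mathcal L$ is *$\Psi$-solvable* if there are $\rho,C>0$ and a map $\mathcal M$ such that

$$\|\mathcal M(x_0,y^\delta,\delta)-x^\dagger\|\le C\,\Psi\big(\|b\|+\delta(1+\|v\|)\big)\tag{10}$$

whenever $x_0,x^\dagger\in B_\rho$, $0<\delta\le1$, $\|y^\delta-G(x^\dagger)\|\le\delta$ and $x_0-x^\dagger=G'(x^\dagger)^*v+b$.

Here $\rho$, $C$ and $\mathcal M$ may depend on $F$ and $L$ in any way. No continuity or computability of $\mathcal M$ is assumed.

**Theorem 2.1.** *Suppose that (P) fails. Then, for each modulus $\Psi$, the $\Psi$-solvable operators form a meagre subset of $\mathcal L$. If $F$ is weakly sequentially continuous on $B_{\rho_0}$, this remains true when (10) is required only for $b=0$.*

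**Corollary 2.1.** *Suppose that (P) fails and that $F$ is weakly sequentially continuous on $B_{\rho_0}$. Then for generic $L$ there is no $\nu\in(0,\frac12]$ for which some method satisfies the bound (6) with one constant for all $x_0,x^\dagger$ near $\hat x$.*

To see that (P) is the right condition, we stop (1) by the balancing principle, which was applied to regularized Newton methods by Bauer and Hohage [2]. Put $n_k=\delta/\sqrt{\alpha_k}$.

**Rule 2.1.** Let $\rho>0$ be given. If $n_0>\rho$, take $k_\delta=0$. Otherwise let $N$ be the last index with $n_N\le\rho$, and let $k_\delta$ be the smallest $k\le N$ such that $\|x_k^\delta-x_j^\delta\|\le4n_j$ for all $k<j\le N$.

Besides $\beta_k$ we need the quantities
$$\kappa_k:=\|\alpha_k^{1/2}(\alpha_kI+G'(x^\dagger)^*G'(x^\dagger))^{-1/2}(x_0-x^\dagger)\|,\qquad\varphi_k:=\beta_k+\kappa_k^2\Lambda(\kappa_k).$$

**Theorem 2.2.** *Suppose that (P) holds. Then there are $\rho,C>0$ such that, for all $L\in\mathcal L$, $x_0,x^\dagger\in B_\rho$ and $\delta>0$, Rule 2.1 is well defined and*

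$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\inf_{k\ge0}\Big\{\varphi_k+\frac{\delta}{\sqrt{\alpha_k}}\Big\}.\tag{11}$$

*In particular, every $L\in\mathcal L$ is $\Psi$-solvable with $\Psi(t)=\sqrt t$.*

**Corollary 2.2.** *In the setting of Theorem 2.2, $x_{k_\delta}^\delta\to x^\dagger$ as $\delta\to0$ if $x_0-x^\dagger\perp\mathcal N(G'(x^\dagger))$. Under the source condition in (6), the error is $O(\delta^{2\nu/(1+2\nu)})$ for $0<\nu<1$, and $O(\delta^{2/3}|\log\delta|^{1/3})$ for $\nu=1$.*

For Jin's own estimates even the small gap between (P) and (R) disappears. We say that $L$ has *property (J)* if there are $\rho,C>0$ and some stopping rule $k_\delta=k(x_0,y^\delta,\delta)$ such that, for all $x_0,x^\dagger\in B_\rho$ and all data, the iterates in (4) and (5) exist and both estimates hold.

**Theorem 2.3.** *The following statements are equivalent:*

1. *$F$ satisfies (R).*
2. *Every $L\in\mathcal L$ has property (J).*
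3. *The set of $L\in\mathcal L$ with property (J) is not meagre.*

Hence any hypothesis that is inherited by all $LF$ and yields (4) and (5) locally uniformly must imply (R). For Lipschitz continuous $F'$ the results combine into a single alternative: either Jin's theorem applies to every $LF$, or for each modulus and generic $L$ no method at all satisfies (10).

The negative statements concern generic $L$ and uniform constants. They do not exclude good behaviour for a particular $L$ (see Example 3.3), nor rates for small source elements as in [11]. We do not claim that the factor $|\log\delta|^{1/3}$ is sharp.

## 3. Examples

In the examples $F$ is understood to be scaled as in Assumption 2.1.

**Example 3.1.** *Condition (P) is strictly weaker than (R), and the logarithm in (9) is needed.* Let $T$ be compact and injective on $X=Y=\ell^2$, let $e$ be a unit vector, and let $\hat x=0$. Put
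$$\psi(x)=(x,e)\log\|x\|,\qquad\Phi(x)=(1+\psi(x))x,\qquad F=T\Phi,$$
with $\psi(0)=0$. For small $s=\|x\|>0$ we have $\|\psi'(x)\|\le2\Lambda(s)$ and $\|\psi''(x)\|\le C/s$. The map $\Phi$ is $C^1$, with $\Phi'(0)=I$. For $v\perp e$,
$$(F'(se)-F'(0))v=-s\Lambda(s)Tv.$$
So $F'$ is not Lipschitz continuous, (R) fails, and the modulus in (9) cannot be improved.

To verify (P), put
$$v=z-x,\quad t=\|v\|,\quad\Delta=\psi(z)-\psi(x),\quad\mu=\frac{1+\psi(z)}{1+\psi(x)}.$$
If $x=0$, then (7) holds with $h=0$. Otherwise let $a=\psi'(x)v$. Then

$$\Phi(z)-\Phi(x)-\mu\Phi'(x)v=\Big(\Delta-a-\frac{a\Delta}{1+\psi(x)}\Big)x.\tag{12}$$

We claim that $s|\Delta-a|\le Ct^2$ and $|\Delta|\le Ct\Lambda(s)$. For $t\le s/2$ this follows from Taylor's formula. For $t>s/2$ both $s$ and $\|z\|$ are at most $3t$, so $|\Delta|\le6t\Lambda(3t)\le6t\Lambda(s)$. Moreover,
$$\Delta-a=(z,e)\log\frac{\|z\|}{s}-\frac{(x,e)(x,v)}{s^2},$$
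which gives $s|\Delta-a|\le\max\{s,\|z\|\}^2+st\le11t^2$. This proves the claim.

The norm of (12) is therefore at most $Ct^2(1+s\Lambda(s)^2)\le Ct^2$. Since $\Phi'(x)^{-1}$ is bounded near $0$, (P) follows. Thus Corollary 2.2 applies to every $L$, although property (J) fails for generic $L$.

**Example 3.2.** *A Hölder version of (3) is not enough.* With $T$ and $\hat x$ as above, orthonormal $e_1,e_2$ and $0<\sigma<1$, let
$$F(x)=T\big(x+|(x,e_1)|^{1+\sigma}e_2\big).$$
Since $F'(x)e_2=Te_2$, condition (3) holds with $\|z-x\|^\sigma$ in place of $\|z-x\|$. But $\|F'(se_1)-F'(0)\|=(1+\sigma)s^\sigma\|Te_2\|$ for $s>0$. Hence (9) fails, and Theorem 2.1 applies.

**Example 3.3.** Consider the test problem of [10], the recovery of $a$ in
$$-u''+au=f\ \text{ on }(0,1),\qquad u(0)=g_0,\quad u(1)=g_1.$$
Take $X=L^2$, $Y=H^1$, $F(a)=u(a)$ and $\hat a=1$. Near $\hat a$ the map $F$ is smooth and weakly sequentially continuous. Its derivative is $F'(a)v=-A(a)^{-1}(u(a)v)$, where $A(a)=-d^2/ds^2+a$ on $H^2\cap H_0^1$. The equation $(F'(a)-F'(\tilde a))v=F'(\tilde a)h$ is equivalent to

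$$u(\tilde a)h=(u(a)-u(\tilde a))v+(\tilde a-a)A(a)^{-1}(u(a)v).\tag{13}$$

(i) Let $f(s)=s$, $g_0=0$, $g_1=1$, so that $u(\hat a)=s$. This is [10, Example 3.3], for which (3) was left unverified and good numerical rates were taken as a sign of wider applicability. In fact (R) holds. Every $\phi\in H^2\cap H_0^1$ satisfies $|\phi(s)|\le Cs\|\phi\|_{H^2}$. Hence $u(\tilde a)\ge s/2$ near $\hat a$, and (13) gives $\|h\|\le C\|a-\tilde a\|\|v\|$.

(ii) Let $f(s)=2s-1$, $g_0=-1$, $g_1=1$, so that $u(\hat a)=2s-1$. Take $a=1+\varepsilon\chi$, where $\chi\ge0$ is continuous, nonzero and supported in $(\frac12,1)$. By the maximum principle $(F'(\hat a)\chi)(\frac12)<0$, so $u(a)(\frac12)\ne0$ for small $\varepsilon>0$.

For $\tilde a=\hat a$ and $v=1$, the right side of (13) is continuous and nonzero at $\frac12$. Thus (13) has no solution $h\in L^2$. By (8), estimate (9) fails, and so does (P). Consequently, for a generic injective compact observation of the state, no method attains (6) uniformly for any $\nu\le\frac12$.

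The exceptional set is not empty here. Let $L$ be half the embedding of $H^1$ into $Z=L^2$. The identity
$$F(a)-F(\tilde a)-F'(\tilde a)(a-\tilde a)=-A(\tilde a)^{-1}\big((a-\tilde a)(u(a)-u(\tilde a))\big)$$
gives the tangential cone condition of [9], and hence $\|G'(\tilde a)(a-\tilde a)\|\le2\|G(a)-G(\tilde a)\|$ on a small ball $B_\rho$. Let $x$ be a point closest to $x_0$ among those in $B_\rho$ with residual at most $\delta$. Then
$$\|x-x^\dagger\|^2\le2(x_0-x^\dagger,x-x^\dagger)\le2\|b\|\|x-x^\dagger\|+8\delta\|v\|.$$
So this $L$ is $\Psi$-solvable with $\Psi(t)=\sqrt t$, and "meagre" cannot be replaced by "empty" in Theorem 2.1.

## 4. Some results on projective range invariance

The category argument will give information only for directions in a narrow cone. In this section we show that such information is enough. For a unit vector $e$ with $Te\ne0$ and $0<\gamma<1$, put
$$\Gamma=\{s(e+\xi):s\in\mathbb R\setminus\{0\},\ \|\xi\|\le\gamma\}.$$
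We assume throughout the section that, for $x,z$ near $\hat x$,

$$|(w,F'(x)(z-x))|\le K\|F'(x)^*w\|\|z-x\|^2\quad\text{if }z-x\in\Gamma,\ \ w\perp F(z)-F(x).\tag{14}$$

Pairing (7) with $w$ shows that (P) implies (14), with $2K$ in place of $K$, for every such cone.

Fix $w_0=Te$ and a unit vector $\zeta$ such that $Te$ and $T\zeta$ are linearly independent. After decreasing $\gamma$, we may assume the following for $x$ near $\hat x$ and unit $\xi\in\Gamma$: both $|(w_0,F'(x)\xi)|$ and the Gram determinant of $F'(x)\xi$, $F'(x)\zeta$ are bounded below by a positive constant.

Constants below do not depend on the points, on $w$, or on the length $t$. The ball about $\hat x$ is reduced finitely many times, so that all auxiliary points lie where the preceding statements apply.

For $z-x\in\Gamma$ define

$$\mu(x,z)=\frac{(w_0,F(z)-F(x))}{(w_0,F'(x)(z-x))}.\tag{15}$$

Since $F'$ is continuous, $\mu(x,z)\to1$ as $z\to x$. Also $\mu$ is uniformly as close to $1$ as we wish on a small enough ball.

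**Lemma 4.1.** *For $x,z$ near $\hat x$ with $z-x\in\Gamma$,*

$$F(z)-F(x)=F'(x)\big(\mu(x,z)(z-x)+h\big),\qquad\|h\|\le C\|z-x\|^2.\tag{16}$$

*Let $M=2/\gamma$. For $x\ne x'$ near $\hat x$ and $t=\|x'-x\|$,*

$$\|(F'(x')-F'(x))^*w\|\le C(t+m)\big(\|F'(x)^*w\|+\|F'(x')^*w\|\big),\tag{17}$$

*where $m$ is the supremum of $|\mu(p,z)-1|$ over $p\in\{x,x'\}$, $z-p\in\Gamma$ and $\|z-p\|\le(M+2)t$. In particular, near $\hat x$,*

$$\|F'(x')^*w\|\le2\|F'(x)^*w\|.\tag{18}$$

*Proof.* Let $v=z-x$ and $D=F(z)-F(x)$, and let $\Pi$ be the orthogonal projection onto $D^\perp$. By (14) and (8), applied to $\Pi F'(x)$, there are $h_1$ with $\|h_1\|\le K\|v\|^2$ and $\lambda\in\mathbb R$ such that
$$F'(x)(v-h_1)=\lambda D.$$
Pairing with $w_0$ gives $\lambda\mu(x,z)=1+O(\|v\|)$. Hence $1/\lambda=\mu(x,z)+O(\|v\|)$, which proves (16).

For any unit vector $\xi$ put $z_\pm=x+Mte\pm t\xi$. For $p\in\{x,x'\}$ the vectors $z_\pm-p$ lie in $\Gamma$ and have norm at most $(M+2)t$. Subtracting the identities (16) for $(p,z_+)$ and $(p,z_-)$ gives
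$$\big|(w,F(z_+)-F(z_-))-2t(F'(p)^*w,\xi)\big|\le C(t+m)t\|F'(p)^*w\|.$$
Comparing $p=x$ with $p=x'$ proves (17). On a small ball $C(t+m)\le\frac13$, and (18) follows. □

Once a length $t$ is specified, we write $f\equiv f'$ if $f-f'=Th$ with $\|h\|\le Ct^2$. By (8) and (18), $T$ can be replaced here by $F'(x)$ for any $x$ near $\hat x$.

**Lemma 4.2.** *The function $\mu$ extends to all pairs near $\hat x$, with $\mu(x,x)=1$, in such a way that (16) remains true. For $0\ne z-x\notin\Gamma$, the value $\mu(x,z)$ has the form $\mu_1\mu_2/\mu_3$, where each $\mu_i$ is a value of (15) at a pair of points within distance $C\|z-x\|$ of $x$. In particular, (P) holds.*

*Proof.* Choose $e_1,e_2,e_3$ with $\|e_i-e\|\le\gamma/2$ and with $Te_1,Te_2,Te_3$ linearly independent. Let $v=z-x$, $t=\|v\|$ and $A=F'(x)$. For fixed $i$ put
$$q=Mte_i,\qquad p=x+q,\qquad p'=x+v-q,\qquad A'=F'(p).$$
The vectors $\pm q$, $v-q$ and $v-2q$ lie in $\Gamma$. Hence (16) gives
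$$\begin{aligned}
\mu(x,p)Aq&\equiv F(p)-F(x)\equiv\mu(p,x)A'q,\\
\mu(x,p')A(v-q)&\equiv F(p')-F(x)\equiv\mu(p,p')A'(v-2q)+\mu(x,p)Aq,\\
F(z)-F(x)&\equiv\mu(p,z)A'(v-q)+\mu(x,p)Aq.
\end{aligned}$$
Use the first line to eliminate $A'q$ and the second to eliminate $A'v$. The third line becomes

$$F(z)-F(x)\equiv a_iAv+b_iAe_i,\qquad a_i=\frac{\mu(p,z)\mu(x,p')}{\mu(p,p')},\quad b_i\in\mathbb R.\tag{19}$$

There are vectors $w_1,w_2,w_3$, bounded uniformly in $x$, such that $(w_j,Ae_i)$ equals $1$ for $i=j$ and $0$ otherwise. Put $c_j=(w_j,Av)$, and renumber so that $|c_3|$ is the largest. Subtracting (19) for $i=1,2$ gives
$$(a_1-a_2)Av+b_1Ae_1-b_2Ae_2\equiv0.$$
Pairing with $w_3$ shows that $(a_1-a_2)c_3=O(t^2)$. Pairing with $w_1$ then shows that
$$b_1=-(a_1-a_2)c_1+O(t^2)=O(t^2).$$
Thus we can take $\mu(x,z)=a_1$. □

Let $x,p,z$ be any three points near $\hat x$ at mutual distances $O(t)$. Writing $F(z)-F(x)=(F(z)-F(p))-(F(x)-F(p))$, we obtain the relation

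$$\mu(x,z)F'(x)(z-x)\equiv\mu(p,z)F'(p)(z-x)+\big(\mu(p,z)-\mu(p,x)\big)F'(p)(x-p).\tag{20}$$

**Lemma 4.3.** *For $x,z$ near $\hat x$ we have $|\mu(x,z)-1|\le C\|z-x\|\Lambda(\|z-x\|)$.*

*Proof.* By Lemma 4.2 it suffices to treat directions in $\Gamma$. Fix a unit $\xi\in\Gamma$ and put $\lambda(t)=1/\mu(x,x+t\xi)$. Let $0<t\le t_*$, where $t_*$ is small and fixed. Apply (20) with $p=x-t\zeta$ and $z=x+st\xi$, $s\in\{1,2,4\}$.

Pair the result with bounded vectors $w_1,w_2$ dual to $F'(p)\xi$, $F'(p)\zeta$. The numbers $a=(w_1,F'(x)\xi)$ and $b=(w_2,F'(x)\xi)$ do not depend on $s$, and we get
$$\mu(x,z)a=\mu(p,z)+O(t),\qquad\mu(x,z)sb=\mu(p,z)-\mu(p,x)+O(t).$$
Subtraction yields
$$\lambda(st)=\frac{a-sb}{\mu(p,x)}+O(t),$$
so $\lambda(st)$ is affine in $s$ up to $O(t)$.

Consequently $E(t)=(\lambda(2t)-\lambda(t))/t$ satisfies $|E(2t)-E(t)|\le C$. Since $E$ is bounded on $[t_*,2t_*]$, it follows that $|E(t)|\le C\Lambda(t)$. Finally $\lambda(0+)=1$, so
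$$\lambda(t)-1=\sum_{j\ge1}2^{-j}t\,E(2^{-j}t)=O(t\Lambda(t)).\qquad\square$$

The next lemma shows that, up to a scalar factor, the logarithm in (9) acts on only one component of the displacement. This is the reason why the iteration converges under (P).

**Lemma 4.4.** *Let $x,x'$ be near $\hat x$, and let $t>0$ satisfy $\|x'-x\|\le t\le t_*$, with $t_*$ small and fixed. For $w\in Y$ put $g=F'(x)^*w$ and $g'=F'(x')^*w$. Then there is a number $\tau$ with $|\tau|\le2$ and*
$$\|g-\tau g'\|\le C\big(t\|g\|+\Lambda(t)|(g,x'-x)|\big).$$

*Proof.* We may assume $g\ne0$. Let $\tau g'$ be the orthogonal projection of $g$ onto the span of $g'$. By (18), $g'\ne0$ and $|\tau|\le2$.

If $g\ne\tau g'$, let $\xi$ be the unit vector in the direction of $g-\tau g'$, and put $z=x'+t\xi$. Apply (20) with $(x',x,z)$ in place of $(x,p,z)$, and pair with $w$. Since $(g',\xi)=0$,
$$0=\mu(x,z)\,t\,\|g-\tau g'\|+\big(\mu(x,z)-\mu(x,x')\big)(g,x'-x)+O(t^2\|g\|).$$
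By Lemma 4.3, $\mu(x,z)-\mu(x,x')=O(t\Lambda(t))$. The assertion follows. □

## 5. Proofs of main results

*Proof of Proposition 2.1.* Under (R), integration along the segment gives
$$|(w,F(z)-F(x)-F'(x)(z-x))|\le\tfrac12K_0\|z-x\|^2\|F'(x)^*w\|.$$
By (8), this is (P) with $\mu=1$.

Under (P), Section 4 applies, and (9) follows from (17), (18) and Lemma 4.3. If $F'$ is Lipschitz continuous, then (15) gives $m=O(t)$ in (17), and (R) follows. □

The lower bound rests on the following exterior ball property.

**Lemma 5.1.** *Suppose that the $\Psi$-solvable operators form a nonmeagre set. Then there are $d>0$ and a nonempty open set $\mathcal U\subset\mathcal L$ such that*

$$2d\,|(g,z-x)|\le\|g\|\|z-x\|^2\tag{21}$$

*whenever $L\in\mathcal U$, $x,z\in B_d$, $G(z)=G(x)$ and $g\in\mathcal R(G'(x)^*)$. If $F$ is weakly sequentially continuous on $B_{\rho_0}$, solvability with $b=0$ suffices.*

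*Proof.* Let $m\ge2$ be an integer such that $d=1/m$ satisfies $3d<\rho_0$. Given $L$, $x\in B_d$ and $v\in Z$ such that $g=G'(x)^*v$ has norm less than $d$, put $x_0=x+g$ and
$$J_\alpha(z)=\|z-x_0\|^2+\frac1\alpha\|G(z)-G(x)\|^2,\qquad V(\alpha)=\inf_{B_{\rho_0}}J_\alpha.$$
The function $V$ is nonincreasing, and $V(\alpha)\le J_\alpha(x)=\|g\|^2$. Let $\mathcal C_m$ be the set of $L$ for which

$$\|g\|-\sqrt{V(\alpha)}\le2m\,\Psi\big(\sqrt\alpha(1+\|v\|)+2V(\alpha)-2V(2\alpha)\big)\tag{22}$$

for all such $x,v$ and all $0<\alpha\le1$. For fixed $x,v,\alpha$, both $g$ and $V(\alpha)$ depend continuously on $L$, because $F$ is bounded on $B_{\rho_0}$. The condition $\|g\|<d$ is open. Hence $\mathcal C_m$ is closed in $\mathcal L$.

We claim that $L\in\mathcal C_m$ if (10) holds with $C\le m$ and $\rho\ge3d$. Every point with $J_\alpha\le\|g\|^2$ lies in $B_{3d}$, and thus in the interior of $B_{\rho_0}$. Ekeland's principle [7] therefore gives points $z_j\in B_{3d}$ with
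$$J_\alpha(z_j)\le\|g\|^2,\qquad J_\alpha(z_j)\to V(\alpha),\qquad\nabla J_\alpha(z_j)\to0.$$
Put $\delta_j=\|G(z_j)-G(x)\|\le d\sqrt\alpha$. The condition on the gradient means that
$$x_0-z_j=G'(z_j)^*v_j+b_j,\qquad\|v_j\|=\delta_j/\alpha,\qquad b_j\to0.$$
If $F$ is weakly sequentially continuous, we take for $z_j$ a minimizer of $J_\alpha$, and then $b_j=0$. From $V(2\alpha)\le J_\alpha(z_j)-\delta_j^2/(2\alpha)$ we obtain
$$\limsup_j\delta_j^2/\alpha\le2V(\alpha)-2V(2\alpha).$$

Now give the method the guess $x_0$, the data $G(x)$ and the noise level $\delta_j+1/j$, which is at most $1$ for large $j$. Both $x$ and $z_j$ are admissible solutions. Applying (10) to each shows that $\limsup_j\|z_j-x\|$ is at most the right side of (22). On the other hand,
$$\|z_j-x\|\ge\|g\|-\|z_j-x_0\|\ge\|g\|-\sqrt{J_\alpha(z_j)}.$$
This proves the claim.

The closed sets $\mathcal C_m$ thus cover a nonmeagre set, so one of them has a nonempty interior $\mathcal U$. Take $L\in\mathcal U$ and let $\alpha\to0$ in (22). Since $V$ is monotone and bounded, $V(\alpha)-V(2\alpha)\to0$. Hence $V(0+)=\|g\|^2$.

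If $G(z)=G(x)$, it follows that $\|z-x-g\|^2\ge\|g\|^2$, that is, $2(g,z-x)\le\|z-x\|^2$. This holds for all $g\in\mathcal R(G'(x)^*)$ with $\|g\|<d$, which gives (21). □

*Proof of Theorem 2.1.* Suppose that the set in question is not meagre, and take $\mathcal U$ and $d$ from Lemma 5.1. Finite rank operators are dense, so $\mathcal U$ contains a ball of radius $2\eta$ about some $L_0$ of finite rank. Since $T$ has infinite rank, there is a unit vector $e$ with $Te\ne0$ and $L_0Te=0$. Choose also a unit vector $f\in Z$ orthogonal to $\mathcal R(L_0)$.

Let $\Gamma$ be the cone about $e$ with small $\gamma$, and let $x,z$ be near $\hat x$ with $z-x\in\Gamma$. Then $D=F(z)-F(x)$ is a nonzero multiple of a vector close to $Te$. Thus $D\ne0$ and $\|L_0D\|<\eta\|D\|$. For a unit vector $w\perp D$ define
$$L=L_0-\frac{(\,\cdot\,,D)}{\|D\|^2}L_0D+\eta\,(\,\cdot\,,w)f.$$
Then $L\in\mathcal U$, $LD=0$ and $L^*f=\eta w$. So (21) applies to $g=F'(x)^*w$, and gives (14) with $K=1/(2d)$. By Lemma 4.2, (P) holds, contrary to the hypothesis. □

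*Proof of Corollary 2.1.* Let $x_0-x^\dagger=G'(x^\dagger)^*v$ and $0<\nu\le\frac12$. By polar decomposition and the interpolation inequality, the source condition in (6) holds with
$$\|\omega\|\le\|x_0-x^\dagger\|^{1-2\nu}\|v\|^{2\nu}.$$
Thus (6) bounds the error by $C(\delta\|v\|)^{2\nu/(1+2\nu)}$. This implies (10) for $b=0$ with $\Psi(t)=t^{1/j}+t$, for some integer $j$. Apply Theorem 2.1 to these countably many moduli. □

We turn to the iteration. Assume (P), and write
$$u=x_0-x^\dagger,\qquad\epsilon_k=x_k^\delta-x^\dagger,\qquad P_k=\alpha_k(\alpha_kI+S_k^*S_k)^{-1}.$$
For $x_k^\delta$ and $x^\dagger$ near $\hat x$, insert (16) for the pair $(x_k^\delta,x^\dagger)$ into (1). This gives

$$\epsilon_{k+1}=P_ku+(I-P_k)\big((1-\mu_k)\epsilon_k+h_k\big)+(\alpha_kI+S_k^*S_k)^{-1}S_k^*(y^\delta-y).\tag{23}$$

By Lemmas 4.2 and 4.3, $\|h_k\|\le C\|\epsilon_k\|^2$ and $|1-\mu_k|\le C\|\epsilon_k\|\Lambda(\|\epsilon_k\|)$.

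For $\|u\|\le1/4$, spectral calculus, (2) and the scaling in Assumption 2.1 give

$$\begin{gathered}\beta_k\le\kappa_k\le\|u\|,\qquad\beta_0\ge\tfrac34\|u\|,\qquad\kappa_0^2\ge\tfrac34\|u\|^2,\\ \kappa_k^2\le r\kappa_{k+1}^2,\qquad\varphi_{k+1}\le\varphi_k\le r\varphi_{k+1},\qquad\varphi_k\le2\kappa_k.\end{gathered}\tag{24}$$

**Lemma 5.2.** *Suppose that (P) holds. There are $A,\rho>0$, independent of $L$, such that for $x_0,x^\dagger\in B_\rho$, $\delta>0$ and every $k$ with $n_k\le\rho$, the iterate $x_k^\delta$ exists and*
$$\|\epsilon_k\|\le t_k:=A\varphi_k+n_k.$$

*Proof.* For the indices in question, $t_k\le\bar t:=(4A+1)\rho$. Also $t_k\le rt_{k+1}$. We prove by induction that

$$\|\epsilon_k\|\le t_k,\qquad\Lambda(t_k)|(u,\epsilon_k)|\le\theta t_k.\tag{25}$$

The numbers $\theta\le1$, $A\ge1$ and $\rho$ will be chosen in this order. The constants $C$ do not depend on them, provided $\bar t$ is small. Since $t_k\ge\kappa_k^2$, we have

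$$\Lambda(t_k)\kappa_k^2\le2\kappa_k^2\Lambda(\kappa_k)\le2t_k/A.\tag{26}$$

By (24) and (26), the estimates (25) hold for $k=0$ if $A\ge3/\theta$.

Assume (25) for $k$, and drop this index from $\alpha,t,S,P,\beta,\kappa$. Put
$$S_\dagger=G'(x^\dagger),\qquad b=\alpha(\alpha I+S_\dagger^*S_\dagger)^{-1}u,\qquad v=S_\dagger b/\alpha,\qquad g=S_\dagger^*v.$$
Then $u=b+g$, $\|b\|=\beta$, $\|g\|\le2\rho$ and $\sqrt\alpha\|v\|\le\kappa$. Moreover, $|(g,\epsilon_k)|\le|(u,\epsilon_k)|+\beta t$. Lemma 4.4, with $w=L^*v$, therefore gives
$$u=b+\tau S^*v+q,\qquad|\tau|\le2,\qquad\|q\|\le C\big(\beta+(\rho+\theta)t\big).$$

By (8) and (18), $S_\dagger b=Sh$ with $\|h\|\le2\beta$. Hence $PS^*v=(I-P)h$ has norm at most $2\beta$. Also $\|P^{1/2}S^*v\|\le\sqrt\alpha\|v\|\le\kappa$. It follows that

$$\|Pu\|\le C\big(\beta+(\rho+\theta)t\big),\qquad\|P^{1/2}u\|\le C(\kappa+t).\tag{27}$$

Taking norms in (23), and using $\beta\le t/A$, we find

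$$\|\epsilon_{k+1}\|\le Cr\big(A^{-1}+\theta+\rho+\bar t\Lambda(\bar t)\big)t_{k+1}+\tfrac12t_{k+1}.\tag{28}$$

Pairing (23) with $u$, and using (25) and (27), we find
$$\begin{aligned}|(u,\epsilon_{k+1})|&\le\|P^{1/2}u\|^2+Ct\Lambda(t)\big(|(u,\epsilon_k)|+t\|Pu\|\big)+Ct^2+n_k\|P^{1/2}u\|\\&\le C(\kappa^2+t^2).\end{aligned}$$
If $n_{k+1}\le\rho$, then (24) and (26) yield

$$\Lambda(t_{k+1})|(u,\epsilon_{k+1})|\le Cr^2\big(2A^{-1}+\bar t\Lambda(\bar t)\big)t_{k+1}.\tag{29}$$

With a common constant $C\ge1$ in (28) and (29), take $\theta=1/(8Cr)$ and $A=4Cr^2/\theta$. Then take $\rho$ so small that Section 4 applies on $B_{\rho+\bar t}$, that $\bar t\le t_*$, and that
$$Cr(\rho+\bar t\Lambda(\bar t))\le\tfrac14,\qquad Cr^2\bar t\Lambda(\bar t)\le\theta/2.$$
Now (28) and (29) give (25) for $k+1$. □

*Proof of Theorem 2.2.* Take $A$ and $\rho$ from Lemma 5.2. If $n_0>\rho$, the error is at most $2\rho\le2n_k$ for every $k$.

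Otherwise let $l$ be the first index $k\le N$ with $A\varphi_k\le n_k$, and let $l=N$ if there is none. For $l<j\le N$, Lemma 5.2 gives $\|x_l^\delta-x_j^\delta\|\le4n_j$. Hence $k_\delta\le l$, and
$$\|x_{k_\delta}^\delta-x^\dagger\|\le5n_l+A\varphi_l.$$
For $k<l$ we have $\varphi_l\le\varphi_k$ and $n_l\le\sqrt r\,n_{l-1}\le\sqrt rA\varphi_k$. For $k>l$ we have $n_l\le n_k$, and either $A\varphi_l\le n_l$, or else $l=N$ and $\varphi_l\le4\rho<4n_k$. This proves (11).

It remains to deduce solvability. By (24),

$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\inf_k(\kappa_k+n_k).\tag{30}$$

If $u=G'(x^\dagger)^*v+b$, then $\kappa_k\le\|b\|+\sqrt{\alpha_k}\|v\|$. For $\delta\le1$, the first $k$ with $\alpha_k\le\alpha_0\delta/(1+\|v\|)$ gives the bound
$$C\Big(\|b\|+\sqrt{\delta(1+\|v\|)}\Big).$$
The choice $k=0$ shows that the error is also bounded by a constant. The two bounds together imply (10) with $\Psi(t)=\sqrt t$. □

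*Proof of Corollary 2.2.* If $u\perp\mathcal N(G'(x^\dagger))$, then $\kappa_k\to0$, and (30) gives convergence.

Under the source condition, $\beta_k=O(\alpha_k^\nu)$ and $\kappa_k^2=O(\alpha_k^{\min\{2\nu,1\}})$. Hence $\varphi_k=O(\alpha_k^\nu)$ for $\nu<1$, and $\varphi_k=O(\alpha_k\Lambda(\alpha_k))$ for $\nu=1$. In (11), choose $\alpha_k$ comparable to $\delta^{2/(1+2\nu)}$ in the first case, and to $(\delta/\Lambda(\delta))^{2/3}$ in the second. □

*Proof of Theorem 2.3.* Condition (3) passes to $LF$, so statement 1 implies statement 2 by Jin's results quoted in Section 1. Statement 2 implies statement 3 by Baire's theorem.

Assume statement 3. Estimates (4) and (5) imply (30), and hence solvability with $\Psi(t)=\sqrt t$. By Theorem 2.1, (P) holds. We shall use (4) to remove the logarithm from Lemma 4.3.

*Step 1: a uniform family of iterations.* For integers $m>3/\rho_0$, let $\mathcal D_m$ be the set of $L$ such that, for all $x_0,x^\dagger\in B_{1/m^2}$, the exact-data iterates exist and $\|x_k-x^\dagger\|\le m\beta_k$ for all $k$. These iterates stay in $B_{3/m}$, and each step of (1) is continuous in $L$ and in the current iterate. So $\mathcal D_m$ is closed, and some $\mathcal D_m$ has interior points.

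Choose an interior point $L_0$ of finite rank with $L_0T\ne0$. Choose a unit vector $e$ with $Te\ne0$ and $L_0Te=0$, and a vector $\omega$ with
$$0<\|(L_0T)^*L_0T\omega\|<1/(4m^2).$$
We apply Section 4 to a narrow cone $\Gamma$ about $e$. For $x$ near $\hat x$ and a unit $\xi\in\Gamma$, put
$$D=F'(x)\xi,\qquad L=L_0-\frac{(\,\cdot\,,D)}{\|D\|^2}L_0D,\qquad u=G'(x)^*G'(x)\omega.$$
If the cone and the ball are small enough, then $L\in\mathcal D_m$ and $c\le\|u\|\le1/(2m^2)$. Here and below, the positive constants $c,C$ are independent of $x$ and $\xi$. Note that $G'(x)\xi=0$, and hence $(u,\xi)=0$.

Run the exact-data iteration with $x^\dagger=x$ and $x_0=x+u$. Then
$$\|\epsilon_k\|\le m\beta_k\le m\|\omega\|\alpha_k.$$

*Step 2: comparison of two scales.* For small $t>0$, let $k$ be the last index with $\alpha_k\ge t$. Then $\epsilon_{k-1}$, $\epsilon_k$ and $\epsilon_{k+1}$ are $O(t)$. Since $(P_{k-1}u,u)\ge3\alpha_{k-1}\|u\|^2/(4\alpha_0)$, equation (23) gives

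$$(u,\epsilon_k)=(P_{k-1}u,u)+O(t^2\Lambda(t))\ge ct.\tag{31}$$

Put $p=x_k$. Rearranging (1) shows that $x_0-x_{k+1}\in\mathcal R(G'(p)^*)$. Thus
$$u-\epsilon_{k+1}=F'(p)^*w\qquad\text{for some }w\in\mathcal R(L^*).$$
In particular, $\|F'(p)^*w\|\le C$ and $(w,F'(x)\xi)=0$.

Let $z=x+st\xi$ with $s\in\{1,2\}$, and pair (20) with $w$. By (18), the error term contributes $O(t^2)$, so
$$0=-\mu(p,z)\,st\,(\epsilon_{k+1},\xi)-\big(\mu(p,z)-\mu(p,x)\big)(u-\epsilon_{k+1},\epsilon_k)+O(t^2).$$
The first term is $O(t^2)$. By (31), we conclude that $\mu(p,z)-\mu(p,x)=O(t)$. Inserting this into (20) and pairing with $w_0$ gives
$$\mu(x,x+st\xi)=\mu(p,x)\frac{(w_0,F'(p)\xi)}{(w_0,F'(x)\xi)}+O(t).$$
The main term does not depend on $s$. Hence $\mu(x,x+2t\xi)-\mu(x,x+t\xi)=O(t)$.

*Step 3: summation.* Summing over the scales $2^{-j}t$, $j\ge1$, we obtain $|\mu(x,x+t\xi)-1|\le Ct$, uniformly for $x$ near $\hat x$ and unit $\xi\in\Gamma$. Now (17) and (18) give
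$$\|(F'(x')-F'(x))^*w\|\le C\|x'-x\|\|F'(x)^*w\|$$
for all $x,x'$ near $\hat x$ and all $w\in Y$. By (8), this is (R). □
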